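# ThinCaching: Near-Single-Copy Expert Placement with Logarithmic Hop Loss under Markov Routing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Distributed Mixture-of-Experts (MoE) inference is fast when a token can stay on one server for many consecutive experts. Replicating experts helps, and so does predicting future activations. We bound the joint value of these two resources for $N$ servers that each hold the non-expert components and forward hidden states over links of equal latency. If the expert path is a Markov chain, any placement can be pruned to $1+\varepsilon$ times the library size and operated without prediction, while its expected number of hops grows by a factor $O(\varepsilon^{-1}\log N)$. This holds even if the original scheme used unlimited replication and knew every path in advance. The factor is optimal for $N^{-c}\le\varepsilon\le c$, where $c>0$ is a constant, and with no replicas the loss can be polynomial in $N$. Other path laws, including general Top-$K$ routing, incur an additive term that measures their divergence from a Markov chain. For Markov paths over $E$ experts and equal server capacities, we obtain a polynomial-time $O(\varepsilon^{-2}\log E)$-approximate placement that exceeds capacities by a factor of at most $2(1+\varepsilon)$.

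**Index Terms**—Mixture-of-experts, expert caching, replication, edge inference, approximation algorithms.

## I. Introduction

An MoE model evaluates only a few experts per token, yet all of its experts must be stored somewhere. Chen, Chen and Huang [1] proposed to spread them over edge servers and asked how they should be placed. They compare two protocols. In U-shaped split inference, the hidden state stays on a server for many layers, but the server must hold those layers in full. In their SlimCaching framework, servers hold individual experts, but the hidden state returns to the user after every layer. They model the token's entire expert path, but this return makes the dependence between layers drop out of their objective.

The advantages of the two protocols can be combined. If servers also hold the non-expert components, as in [2], a token can remain on a server until it needs a missing expert and then move directly to another server. Latency is then governed by the whole path. Replicas lengthen the token's stay on each server, and a predictor helps it choose the replica where it will stay longest. Both are expensive at the edge.

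This leads to our question: *How much of the benefit of unlimited replication and perfect prediction survives when the network stores little more than one copy of each expert and cannot predict at all?* We answer it for Markov routing. Our contributions are as follows.

- We prove that a fraction $\varepsilon$ of spare storage, with no prediction, recovers the hop count of any scheme up to a factor $O(\varepsilon^{-1}\log N)$. The factor does not depend on the depth of the model or on the number, sizes and popularity of its experts. A non-Markov path law adds a term $O(\Delta/\varepsilon)$, where $\Delta$ is its divergence from its Markov approximation.

- We prove a matching lower bound for $N^{-c}\le\varepsilon\le c$, and a polynomial lower bound for $\varepsilon=0$. Thus the first few replicas can save a polynomial factor, while all further replicas and all prediction together save only a logarithmic one.

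- For Markov routing and equal capacities, we give a logarithmic approximation algorithm for placement with replication, using slightly more than twice the capacity. A constant ratio is hard under the Small-Set Expansion (SSE) hypothesis.

These results concern the forwarding protocol, not the return-to-user objective of [1]. They are asymptotic, with large constants, and we report no experiments.

Section II discusses earlier work, and Section III sets up the model. Section IV formulates the problem and states its limits. Section V develops the algorithms, and Section VI concludes.

## II. Related Works

1) *Expert placement:* ExFlow [2] and MoETuner [3] use integer programs to exploit correlations between adjacent layers. SpaceMoE [4] places experts in a satellite network according to their activation probabilities. Replication has also been studied for load balancing, both empirically [5] and with competitive guarantees [6]. These works do not bound how much replication can shorten a token's path.

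2) *Partitioning with and without overlap:* Without replicas, our problem is balanced graph partitioning, which has logarithmic approximations with doubled capacity [7], [8]. Those guarantees compare only with other partitions, and Theorem 2 shows that this benchmark can be polynomially too weak.

The closest earlier work is by Andersen, Gleich and Mirrokni [9]. They show that overlapping clusters greatly reduce the migrations of a random walk on a cycle, and they give a heuristic for general graphs. For a fixed placement, the uniform task-system algorithm of [10] shows that prediction is worth a factor $O(\log N)$, but it keeps every replica. We know of no earlier general bound on the cost of deleting replicas. Theorem 1 removes prediction and almost all replicas for a single logarithm.

3) *Techniques:* Our rounding uses correlated sampling [11] in its exponential-clock form [12]. Bounding crossings by splitting a process into forward and backward martingales is due to Lyons and Zheng [13]; see also [14]. Those arguments assume reversibility, which expert paths lack. We observe that the conditional law of the current server given the current expert admits such a splitting anyway, and that the information in the server sequence controls both martingales.

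**Table I: Main notation**

| Symbol | Meaning |
|---|---|
| $V$, $E$, $s(\cdot)$ | Set of experts, their number, and storage size |
| $N$, $Q$, $C_n$ | Number of servers, capacity, and contents of server $n$ |
| $X_t$, $Y_t$ | The $t$-th activated expert and the server evaluating it |
| $P(u,v)$, $\Delta$ | Transition frequency and Markov defect |
| $q_u$ | Law of the server that evaluates expert $u$ |

## III. System Model

### A. Expert Paths

Order the $E$ experts by model, layer and index. Expert $u$ has size $s(u)>0$, and $s(C)=\sum_{u\in C}s(u)$. The experts activated by a token form a random increasing sequence $X=(X_1,\dots,X_T)$ with $T\ge1$, called its *path*. A Top-$K$ model with $L$ layers has $T=KL$. We put $X_0=X_{T+1}=\bot$ and discard experts that are never activated.

### B. Expert Caching Model

A *placement* consists of sets $C_1,\dots,C_N$ whose union is $V$. Its total storage is $\sum_n s(C_n)\ge s(V)$. The non-expert parameters and the attention state are assumed available at every server and are not charged.

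A *routing rule* chooses servers $Y_1,\dots,Y_T$ with $X_t\in C_{Y_t}$, possibly using private randomness. A *clairvoyant* rule sees the entire path in advance. A *causal* rule chooses $Y_t$ after seeing only $X_1,\dots,X_t$. Experts of the same layer are visited in order, with the partial sum of their outputs carried along.

### C. Per-token Inference Latency

Counting the first upload, the expected number of *hops* is
$$h=1+\mathbb E\,\big|\{t<T:Y_t\ne Y_{t+1}\}\big|.$$
We take $h$ as the communication latency. If link latencies lie in $[\tau_{\min},\tau_{\max}]$, our ratios are multiplied by at most $\tau_{\max}/\tau_{\min}$.

### D. Activation Probability and Markov Defect

Let $w(u)$ be the probability that $u$ lies on the path. Let $w(u,v)$ be the probability that $u,v$ appear consecutively, where either may be $\bot$. Put $P(u,v)=w(u,v)/w(u)$. The Markov chain with these frequencies has the law
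$$P_{\rm M}(x)=\frac{\prod_{t=0}^{T}w(x_t,x_{t+1})}{\prod_{t=1}^{T}w(x_t)}.\tag{1}$$
The *Markov defect* is $\Delta=\mathrm{KL}(\mathrm{law}(X)\,\|\,P_{\rm M})$, measured in nats. Routing is *Markov* when $\Delta=0$.

Let $P_t$ be the law of $X_{t+1}$ given $X_{\le t}$. The chain rule gives
$$\Delta=\mathbb E\sum_{t=1}^T\mathrm{KL}\big(P_t\,\|\,P(X_t,\cdot)\big).\tag{2}$$
By the symmetry of (1), the reversed path has the same defect.

## IV. Problem Formulation and Characterization

### A. Problem Formulation

The design problem is
$$\mathcal P1:\quad\text{minimize } h\ \text{ over placements and causal rules,}\quad\text{s.t. } s(C_n)\le Q\ \ (1\le n\le N).$$
Let $h_\infty(Q)$ be the optimum when the number of servers is unrestricted. It is a lower bound on the optimum of $\mathcal P1$.

### B. Problem Characterization

Our main result holds for every path law. It only deletes copies, so it also respects unequal server capacities.

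**Theorem 1 (Thinning).** There is an absolute constant $c_0$ with the following property. Suppose a clairvoyant rule makes $h$ expected hops on a placement $C_1,\dots,C_N$. For every $\varepsilon\in(0,1]$, there are a placement $C'_n\subseteq C_n$ and a causal rule on it with $h'$ expected hops such that
$$\sum_n s(C'_n)\le(1+\varepsilon)\,s(V),\qquad h'\le\frac{c_0}{\varepsilon}\big(h\ln(N+1)+\Delta\big).$$

*Proof:* See Section V-A. ∎

The dependence on $N$ and $\varepsilon$ is optimal, even if the new placement is designed from scratch on much larger servers.

**Theorem 2 (Tightness).** There is an absolute constant $c>0$ such that the following holds for all large $N$ and all $\varepsilon\in\{0\}\cup[N^{-c},c]$. There are a Markov Top-1 router, with experts of equal size and equal popularity, and a capacity $Q$ such that:

1. Some placement on $N$ servers of capacity $Q$ has a causal rule with $h\le3$.
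2. Consider any placement on any number of servers of capacity $N^cQ$, with total storage at most $(1+\varepsilon)s(V)$. Every clairvoyant rule on it has $h\ge c\,\varepsilon^{-1}\ln N$ if $\varepsilon>0$, and $h\ge N^c$ if $\varepsilon=0$.

*Proof:* The router quantizes a slowly moving Gaussian vector. Overlapping balls contain almost every path, whereas Gaussian isoperimetry forces frequent exits from nearly disjoint regions. See Appendix C. ∎

The defect cannot be dropped from Theorem 1. In particular, it is not enough for the activated *sets* to form a Markov chain.

**Proposition 1.** For infinitely many $N$, there is a Top-2 router whose activated sets form a Markov chain and for which $N$ servers achieve $h=1$, while every placement with the same capacity and total storage at most $2s(V)$ has $h\ge\sqrt N/8$.

*Proof:* See Appendix D. ∎

**Proposition 2.** Fix $\alpha,\beta\ge1$. It is SSE-hard to distinguish Markov instances of $\mathcal P1$ with optimum at most $3$ from those whose optimum exceeds $3\alpha$ even with capacity $\beta Q$.

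*Proof:* See Appendix E. ∎

## V. Proposed Algorithms

We first prune a given reference scheme. We then show how to construct a good reference scheme when none is supplied.

### A. Special Case: A Reference Scheme Is Given

*1) Algorithm design:* The reference rule defines three kinds of probability vectors on the servers.

- $q_u$ is the law of the server used at $u$, given that $u$ lies on the path.
- $a_{uv}$ is the law of the server used at $u$, given that $u,v$ are consecutive.
- $b_{uv}$ is the law of the server used at $v$, under the same condition.

Thus $\sum_vP(u,v)a_{uv}=q_u$. Put $\gamma=\varepsilon/9$ and
$$\ell(y)=\max\Big\{0,\frac{y-\gamma/N}{1+\gamma}\Big\}\le y.$$
The algorithm follows the vectors $q_{X_t}$ lazily, ignoring fluctuations within the intervals $[\ell(y),y]$. Replicas are kept only where this laziness can affect the choice of server. Division by zero gives $+\infty$.

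> **Algorithm 1: ThinCaching**
>
> 1. Draw independent unit-rate exponential variables $\xi_1,\dots,\xi_N$.
> 2. Keep expert $u$ on server $n$ if $q_u(n)>0$ and $\xi_n/q_u(n)\le\xi_m/\ell(q_u(m))$ for all $m\ne n$.
> 3. For each token, set $z_1=q_{X_1}$. For $t>1$, let $z_t(n)$ be the point of $[\ell(q_{X_t}(n)),\,q_{X_t}(n)]$ nearest to $z_{t-1}(n)$.
> 4. Evaluate $X_t$ on the server $n$ minimizing $\xi_n/z_t(n)$.

*2) Performance guarantee:* Write $J=h\ln(N+1)+\Delta$. For a probability vector $p$, let $\hat p(n)=(p(n)+1/N)/2$.

**Lemma 1.** Both
$$\mathbb E\sum_{t=1}^T\mathrm{KL}\big(\hat a_{X_tX_{t+1}}\|\hat q_{X_t}\big)\quad\text{and}\quad\mathbb E\sum_{t=1}^T\mathrm{KL}\big(\hat b_{X_{t-1}X_t}\|\hat q_{X_t}\big)$$
are at most $J$.

*Proof:* The information revealed about the current server telescopes between hops. See Appendix A. ∎

**Lemma 2.** $\mathbb E\sum_{t<T}\|z_{t+1}-z_t\|_1=O(J/\gamma)$.

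*Proof:* We count crossings of each coordinate using a forward and a backward martingale, and control both by Lemma 1. See Appendix B. ∎

*Proof of Theorem 1:* If $q_u(n)>0$ then $u\in C_n$, so $C'_n\subseteq C_n$. For every $u$,
$$\sum_n\ell(q_u(n))\ge\frac{1-\gamma}{1+\gamma}\ge\frac12.\tag{3}$$
Suppose Step 4 selects $n$ for expert $u=X_t$. Then $q_u(n)\ge z_t(n)>0$, and for all $m\neq n$,
$$\frac{\xi_n}{q_u(n)}\le\frac{\xi_n}{z_t(n)}\le\frac{\xi_m}{z_t(m)}\le\frac{\xi_m}{\ell(q_u(m))}.$$
Hence server $n$ has kept $u$. The rule is therefore feasible, and every expert retains a copy. It is causal by construction.

By (3), the expected number of copies of $u$ is
$$\sum_n\frac{q_u(n)}{q_u(n)+\sum_{m\ne n}\ell(q_u(m))}\le\frac{1+\gamma}{1-\gamma}\le1+\frac\varepsilon3.$$

Next consider consecutive vectors $z,z'$, which do not depend on $\xi$. If $z(n),z'(n)>0$, both select $n$ with probability
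$$\Big(\sum_m\max\Big\{\frac{z(m)}{z(n)},\frac{z'(m)}{z'(n)}\Big\}\Big)^{-1}\ge\frac{\min\{z(n),z'(n)\}}{\sum_m\max\{z(m),z'(m)\}}.$$
Summing over $n$ and using (3), they select different servers with probability at most $2\|z-z'\|_1$. Since $J\ge\ln2$, Lemma 2 gives $\mathbb E_\xi h'=O(J/\varepsilon)$.

The storage in excess of $s(V)$ is nonnegative and has mean at most $\varepsilon s(V)/3$. By Markov's inequality, with probability at least $1/3$ this excess is at most $\varepsilon s(V)$ and also $h'\le3\,\mathbb E_\xi h'$. Fix such a $\xi$. ∎

### B. General Case: No Reference Scheme Is Given

Assume now that $\Delta=0$, that $s(u)\le Q$ for all $u$, and that $s(V)\le NQ$.

*1) Algorithm design:* Theorem 1 lets us ignore total storage at first. We therefore give every expert its own virtual server, prune the result, and merge the virtual servers.

To choose their contents, we mark some experts as *landmarks*, in reverse order. Run the chain from $u$, and let $\Gamma_u$ be the set of experts visited up to and including the first landmark after $u$. If there is none, continue to the end of the path. The set includes $u$. Define
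$$f_u(C)=\Pr[\Gamma_u\not\subseteq C].$$

> **Algorithm 2: Landmark-Based Placement**
>
> 1. For each $u$ in reverse order, find a set $D_u\subseteq V$ minimizing $f_u(D_u)+s(D_u)/(4Q)$. If the minimum exceeds $(1+\varepsilon)/4$, mark $u$ as a landmark and reset $D_u=\{u\}$.
> 2. Use the sets $D_u$ as $E$ virtual servers. The reference rule starts on $D_{X_1}$, stays whenever possible, and otherwise moves to $D_{X_t}$.
> 3. Apply Algorithm 1 to this scheme.
> 4. Assign the pruned sets, one at a time, to the least loaded of the $N$ real servers.

*2) Computational complexity:* Each function $C\mapsto\mathbf 1[\Gamma\not\subseteq C]$ is submodular, so $f_u$ is submodular. It can be evaluated by backward recursion along the chain. Step 1 is thus submodular minimization, which takes polynomial time [15]. Under the reference rule, $(X_t,Y_t)$ is a Markov chain on at most $E^2$ states, so a forward recursion gives all vectors $q_u$.

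*3) Approximation guarantee:*

**Lemma 3.** Every $D_u$ contains $u$ and has size at most $(1+\varepsilon)Q$. The reference rule makes at most $12\,h_\infty(Q)/\varepsilon$ expected hops.

*Proof:* If $u$ is not a landmark, the test in Step 1 gives $s(D_u)\le(1+\varepsilon)Q$ and $f_u(D_u)\le1/2$. The latter forces $u\in D_u$. If $u$ is a landmark, then $f_u(C)>\varepsilon/4$ whenever $s(C)\le Q$.

Let $\Lambda$ be the expected number of landmarks on the path, and consider any causal scheme of capacity $Q$. At a landmark $u$, the future is conditionally independent of the current server. With probability greater than $\varepsilon/4$, the token must therefore hop within $\Gamma_u$. Different landmarks on a path account for disjoint sets of transitions, so
$$h_\infty(Q)\ge1+\varepsilon\Lambda/4.$$

Under the reference rule, at most $\Lambda$ stays begin at landmarks in expectation. Any other stay contains a landmark or finishes the path with conditional probability at least $1/2$. There are thus at most $2(\Lambda+1)$ such stays in expectation. The total is at most $3\Lambda+2\le12\,h_\infty(Q)/\varepsilon$. ∎

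**Theorem 3.** Suppose routing is Markov, $s(u)\le Q$ for all $u$, and $s(V)\le NQ$. For $\varepsilon\in(0,1]$, Algorithm 2 runs in randomized polynomial time. With probability at least $1/3$, it returns a placement on $N$ servers and a causal rule satisfying
$$\max_n s(C_n)\le2(1+\varepsilon)Q,\qquad\sum_ns(C_n)\le(1+\varepsilon)s(V),$$
$$h=O\big(\varepsilon^{-2}\log(E+1)\big)\,h_\infty(Q).$$

*Proof:* Combine Lemma 3 with the proof of Theorem 1 for $E$ servers. Merging servers increases neither total storage nor hops. In Step 4, the least loaded server holds at most $(1+\varepsilon)s(V)/N\le(1+\varepsilon)Q$, and it receives a set of size at most $(1+\varepsilon)Q$. ∎

### C. Discussion

**Remark 1 (Routing by table lookup).** For Markov paths and a fixed placement, the optimal expected number of remaining hops satisfies
$$R(u,n)=\sum_{v\in V}P(u,v)\min_{m:\,v\in C_m}\big(\mathbf 1[m\ne n]+R(v,m)\big).$$
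This recursion gives $|R(u,n)-R(u,m)|\le1$, so staying is optimal whenever it is possible. Otherwise the token moves to a server minimizing $R(v,\cdot)$. One table entry per expert thus suffices in deployment. The recursion also evaluates a placement, so the success probability in Theorem 3 can be amplified by repetition.

**Remark 2 (Cloud fallback).** Suppose some experts are not cached at the edge, and a token leaves for the cloud upon first meeting one. Theorem 1 applies to the part of the path before that point, conditioned on being nonempty. This truncation preserves the Markov property. Pruning never deletes the last copy of an expert used at the edge, so cloud traffic is unchanged.

## VI. Concluding Remarks

For Markov expert paths and equal link latencies, giving up prediction and all but an $\varepsilon$ fraction of spare storage costs a factor $\Theta(\varepsilon^{-1}\log N)$ in the worst case, over the range of Theorem 2. This bound also turns an easily constructed scheme with massive replication into a compact placement with an approximation guarantee.

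Two questions remain open. One is whether a polylogarithmic bound holds for arbitrary metric latencies. The other is whether the $\log E$ in Theorem 3 can be replaced by $\log N$.

## Appendix A: Proof of Lemma 1

Condition on $u$ lying on the path. Let $\Pi$ be the prefix ending at $u$, and let $W$ be the next symbol. Let $Z$ equal the server used at $u$ with probability $1/2$, and an independent uniform server otherwise. The first quantity in the lemma is $\sum_uw(u)I(Z;W)$, and
$$I(Z;W)\le I(\Pi;W)+I(Z;W\mid\Pi).$$
By (2), $\sum_uw(u)I(\Pi;W)=\Delta$.

Let $p_t$ and $p_t^+$ be the laws of $Y_t$ given $X_{\le t}$ and $X_{\le t+1}$, respectively. With $H$ denoting entropy,
$$\sum_uw(u)I(Z;W\mid\Pi)=\mathbb E\sum_{t=1}^T\big[H(\hat p_t)-H(\hat p_t^+)\big]\le\ln N+\mathbb E\sum_{t<T}\big[H(\hat p_{t+1})-H(\hat p_t^+)\big].$$

The vectors $p_{t+1}$ and $p_t^+$ are the laws of $Y_{t+1}$ and $Y_t$ given the same information. Their total variation distance is therefore at most $\Pr[Y_t\ne Y_{t+1}\mid X_{\le t+1}]$.

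Every coordinate of a vector $\hat p$ lies in $[\frac1{2N},\frac{N+1}{2N}]$. On this domain, the partial derivatives of $H$ differ from one another by at most $\ln(N+1)$. Hence $H$ changes by at most $\ln(N+1)$ times the total variation distance. The last expectation is thus at most $(h-1)\ln(N+1)$, which proves the first bound.

Reversing the path preserves $h$ and $\Delta$ and exchanges $a$ with $b$. This proves the second bound. ∎

## Appendix B: Proof of Lemma 2

Fix a server $n$. Abbreviate $q_t=q_{X_t}(n)$, $a_t=a_{X_tX_{t+1}}(n)$, $b_t=b_{X_tX_{t+1}}(n)$ and $z_t=z_t(n)$. For a nonnegative quantity depending on $n$, a level $\lambda>0$ and the path, write
$$\langle\,\cdot\,\rangle=\sum_n\int_0^\infty\mathbb E[\,\cdot\,]\,d\lambda.$$

**Step 1: Reduction to upcrossings.** Put $\delta_\lambda=\gamma(\lambda+1/N)$. Let $U_\lambda$ be the number of upcrossings of the band $[\lambda,\lambda+\delta_\lambda]$ by $(q_t)$. Ignore the finitely many levels that $z$ can take.

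When $z$ crosses $\lambda$ upward, its new value is $\ell(q_t)>\lambda$, so $q_t>\lambda+\delta_\lambda$. At the preceding downward crossing, or at time $1$ if there is none, $z$ equalled $q$ and lay below $\lambda$. Thus $z$ crosses $\lambda$ upward at most $U_\lambda$ times.

The downward variation of $z$ is at most its upward variation plus $z_1$. Summing over servers gives
$$\mathbb E\sum_{t<T}\|z_{t+1}-z_t\|_1\le1+2\langle U_\lambda\rangle.\tag{4}$$

**Step 2: Smooth test functions.** Let $g=g_\lambda$ be a continuously differentiable, piecewise quadratic function that equals $0$ below the band and $1$ above it, with $|g'|\le2/\delta_\lambda$ and $|g''|\le4/\delta_\lambda^2$. For $x,y\ge0$, define
$$B_\lambda(y,x)=\delta_\lambda^{-2}\int_x^y(y-r)\,\mathbf 1[\lambda\le r\le\lambda+\delta_\lambda]\,dr\ \ge0.$$
Then
$$|g(y)-g(x)-g'(x)(y-x)|\le4B_\lambda(y,x),\qquad(g(y)-g(x))^2\le8B_\lambda(y,x).\tag{5}$$
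The first inequality is Taylor's formula. For the second, let $k$ be the length of the part of the band between $x$ and $y$. Then $|g(y)-g(x)|\le2k/\delta_\lambda$ and $B_\lambda(y,x)\ge k^2/(2\delta_\lambda^2)$.

A point $r$ lies in the band only when $\frac{r+1/N}{1+\gamma}\le\lambda+\frac1N\le r+\frac1N$. Over this range of $\lambda$,
$$\int\delta_\lambda^{-2}\,d\lambda\le\frac1{\gamma(r+1/N)},\qquad\int\delta_\lambda^{-1}\,d\lambda\le1.$$
Consequently, for any probability vectors $a,q$,
$$\sum_n\int_0^\infty B_\lambda(a(n),q(n))\,d\lambda\le\frac1\gamma\sum_n\int_{q(n)}^{a(n)}\frac{a(n)-r}{r+1/N}\,dr=\frac2\gamma\,\mathrm{KL}(\hat a\|\hat q),\tag{6}$$
$$\sum_n\int_0^\infty|g_\lambda(a(n))-g_\lambda(q(n))|\,d\lambda\le2\|a-q\|_1.\tag{7}$$

**Step 3: Forward and backward parts.** For $t<T$, write
$$g(q_{t+1})-g(q_t)=\underbrace{g(a_t)-g(q_t)}_{F_t}+\big[g(b_t)-g(a_t)\big]-\underbrace{\big[g(b_t)-g(q_{t+1})\big]}_{G_t}.$$
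Define $F_T$ and $G_0$ by the same formulas.

For a finite sequence, let $\nu$ be the largest number of disjoint index intervals on each of which its sum has absolute value at least $1/3$. Each upcrossing increases $g(q_t)$ by $1$, so
$$U_\lambda\le\nu(F)+\nu(G)+3\sum_{t<T}|g(b_t)-g(a_t)|.\tag{8}$$

The distance $\|a_{uv}-b_{uv}\|_1$ is at most twice the conditional probability of a hop between $u$ and $v$. By (7), the last term of (8) contributes at most $12h$ to $\langle U_\lambda\rangle$. The sequence $G$, read backward, is the sequence $F$ of the reversed path. It therefore suffices to show that $\langle\nu(F)\rangle=O(J/\gamma)$.

**Step 4: The martingale term.** Let $d_t=\mathbb E[F_t\mid X_{\le t}]$, and let $M$ be the martingale with increments $F_t-d_t$. On each interval counted by $\nu(F)$, either $\sum|d_t|\ge1/6$ or $M$ changes by at least $1/6$.

Starting at time zero, mark each successive time at which $M$ has moved by at least $1/12$ since the previous mark. Every interval of the second kind contains a new mark. The marks are stopping times, so orthogonality of martingale increments bounds their expected number by $144\,\mathbb E\sum_tF_t^2$. Hence
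$$\langle\nu(F)\rangle\le6\Big\langle\sum_t|d_t|\Big\rangle+144\Big\langle\sum_tF_t^2\Big\rangle.$$
By (5), (6) and Lemma 1, $\langle\sum_tF_t^2\rangle\le16J/\gamma$.

**Step 5: The drift term.** Put $F(u,v)=g(a_{uv}(n))-g(q_u(n))$. Then
$$d_t=\sum_vP(X_t,v)F(X_t,v)+\sum_v\big(P_t(v)-P(X_t,v)\big)F(X_t,v).\tag{9}$$
For any function $\psi$, averaging $\psi(X_t,v)$ over either $P(X_t,\cdot)$ or $P_t$, then summing over $t$ and taking expectations, gives the same value $\sum_{u\in V}\sum_vw(u,v)\psi(u,v)$.

In the first sum of (9), the linear Taylor term vanishes because $\sum_vP(u,v)a_{uv}=q_u$. By (5), (6) and Lemma 1, this sum contributes at most $8J/\gamma$ to $\langle\sum_t|d_t|\rangle$.

By (7), the second sum contributes at most
$$\mathbb E\sum_t\sum_v2\,|P_t(v)-P(X_t,v)|\;\|a_{X_tv}-q_{X_t}\|_1.$$
Apply the inequality
$$2|p-p'|x\le(\sqrt p-\sqrt{p'})^2+2(p+p')x^2.$$
The first resulting terms total at most $\Delta$, by (2) and the bound $\sum(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}(p\|p')$. Pinsker's inequality gives $\|a-q\|_1^2\le8\,\mathrm{KL}(\hat a\|\hat q)$, so the remaining terms total at most $32J$.

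Thus $\langle\nu(F)\rangle=O(J/\gamma)$. Together with (4) and (8), this proves the lemma. ∎

## Appendix C: Proof of Theorem 2

**The router.** Put $d=\lfloor(\ln N)/6\rfloor$, and fix an integer $L$ with $d\le L\le e^{d/4}$. Let $\mu$ be the standard Gaussian measure on $\mathbb R^d$. Consider the stationary sequence
$$Z_{t+1}=\rho Z_t+\sigma W_t,\qquad\rho=e^{-1/(20000L)},\quad\sigma=\sqrt{1-\rho^2},$$
where $Z_1,W_1,W_2,\dots$ are independent with law $\mu$.

Cut each coordinate into $2^k$ intervals of equal probability. Each of the $L$ layers has one unit-size expert per product cell. The path is the Markov chain whose consecutive pairs are distributed as the cells of $(Z_1,Z_2)$.

As $k\to\infty$, the total variation distance between this path and the cell sequence of $(Z_t)$ tends to zero. Indeed, let $\kappa$ be the density of $(Z_1,Z_2)$ with respect to $\mu\otimes\mu$, and let $\kappa_k$ be its average on pairs of cells. Martingale convergence gives $\kappa_k\to\kappa$ in $L^1$. Both kernels preserve $\mu$, so their path laws differ by at most $L\|\kappa_k-\kappa\|_1$. We take $k$ sufficiently large throughout.

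**A scheme with at most three hops.** A standard Gaussian vector has norm above $2\sqrt d$ with probability at most $e^{-d/2}$. Each coordinate of $Z_t-Z_1$ has variance at most $10^{-4}$. Hence, except with probability $Le^{-d/2}$,
$$\|Z_1\|\le2\sqrt d\quad\text{and}\quad\|Z_t-Z_1\|\le\sqrt d/50\ \text{ for all }t\le L.\tag{10}$$

The ball of radius $2\sqrt d$ has a $(\sqrt d/50)$-net of at most $201^d$ points. For each net point, create a server holding, in every layer, all cells that meet the ball of radius $3\sqrt d/50$ around it. A volume estimate bounds the Gaussian measure of this ball by $(0.06\sqrt e)^d<e^{-2d}$. For large $k$, the server therefore fits in capacity $Q=\lfloor e^{-2d}E\rfloor$. Add at most $3e^{2d}$ backup servers that partition $V$. The total is at most $e^{6d}\le N$.

For large $k$, every cell meeting the ball of radius $2\sqrt d$ has diameter at most $\sqrt d/50$. The first cell then determines a server that holds the entire path whenever (10) holds. Start there, and use the backups when necessary. This rule is causal, and
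$$h\le1+L\big(Le^{-d/2}+o_k(1)\big)\le3.$$

**Small regions are left frequently.** Borell's theorem [16] states that, among sets $A$ of given Gaussian measure, a half-space maximizes $\Pr[Z_1,Z_2\in A]$.

A half-space of measure at most $e^{-d}$ has threshold $\theta\ge\sqrt d$ for large $d$. Given that a standard normal variable exceeds $\theta$, it is at most $\theta+\sigma$ with probability at least $1-e^{-\theta\sigma}$. The next step then leaves the half-space if its noise coordinate is below $-1$, which has probability greater than $1/7$. Since $\sigma^2\ge1/(20000L)$, we obtain, with $c_1=1/2000$,
$$\Pr[Z_1,Z_2\in A]\le\big(1-c_1\sqrt{d/L}\big)\,\mu(A)\qquad\text{whenever }\mu(A)\le e^{-d}.\tag{11}$$

**The lower bound.** Consider a placement of capacity $e^{d/2}Q$ with at most $(1+\varepsilon)E$ copies. Let $r_t$ be the fraction of experts in layer $t$ that have several copies, so that $\sum_tr_t\le\varepsilon L$.

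Let $A_{n,t}$ be the union of the cells in layer $t$ whose only copy is on server $n$. For fixed $t$ these sets are disjoint, and
$$\mu(A_{n,t})\le Le^{-3d/2}\le e^{-d}.$$
The Gaussian kernel is positive semidefinite, so
$$\Pr[Z_1\in A,\,Z_2\in A']\le\tfrac12\Pr[Z_1,Z_2\in A]+\tfrac12\Pr[Z_1,Z_2\in A'].$$

To avoid a hop after layer $t$, one of the two experts must be replicated, or both must have their only copy on the same server. By (11), this has probability at most $r_t+r_{t+1}+1-c_1\sqrt{d/L}$. Every clairvoyant rule therefore has
$$h\ge c_1\sqrt{dL}-2\varepsilon L.$$

For $\varepsilon=0$, take $L=\lfloor e^{d/4}\rfloor$, which gives $h=N^{\Omega(1)}$. For $\varepsilon>0$, take $L=\lfloor c_1^2d/(16\varepsilon^2)\rfloor$, which gives $h=\Omega(d/\varepsilon)$. If $c$ is small enough, this $L$ lies in $[d,e^{d/4}]$ for all $\varepsilon\in[N^{-c},c]$, and also $N^c\le e^{d/2}$. ∎

## Appendix D: Proof of Proposition 1

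Let $m$ be a multiple of $4$. There are $m$ layers, each with two groups of $m$ unit-size experts. A token draws a uniform pair $(i,j)$. In every layer it activates expert $i$ of the first group and expert $j$ of the second. One server of capacity $2m$ per pair gives $N=m^2$ and $h=1$.

Now allow at most $2s(V)=4m^2$ copies, and divide the layers into blocks of four. For a given server and block, let $x$ and $y$ count the indices in the two groups that the server holds throughout the block. Capacity gives $x+y\le m/2$. The server can therefore process the whole block for at most $xy\le m(x+y)/8$ pairs.

The sum of $x+y$ over all servers and blocks is at most $m^2$. Thus at most $m^3/8$ of the $m^3/4$ combinations of a pair and a block avoid a hop. Averaging over the $m^2$ pairs gives $h\ge m/8$. ∎

## Appendix E: Proof of Proposition 2

We use [17, Theorem 3.5]. For small $\zeta>0$, any integer $N$ and any $\eta>0$, it is SSE-hard to distinguish the following cases for a weighted graph with stationary measure $\pi$.

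- The vertices split into $N$ sets, each of measure $1/N$ and expansion at most $\zeta+o(\zeta)\le2\zeta$.
- For every set $A$, a stationary step has both ends in $A$ with probability at most $\Gamma(\pi(A))+\eta$.

Here $\Gamma(x)$ is the corresponding probability for a Gaussian half-line of measure $x$ at correlation $1-\zeta/2$. Gaussian hypercontractivity gives $\Gamma(x)\le x^{1+\zeta/4}$.

Create $L=\lfloor1/\zeta\rfloor$ layers, each with an expert of size $\pi(v)$ for every vertex $v$. Let the path follow the stationary walk, and put $Q=L/N$. In the first case, assign each of the $N$ sets to one server in all layers. This gives $h\le1+2\zeta L\le3$.

In the second case, the vertices represented on a server of capacity $\beta Q$ have measure at most $\beta L/N$. Two consecutive experts thus share a server with probability at most
$$N(\beta L/N)^{1+\zeta/4}+N\eta.$$
This is at most $1/2$ when $N$ is large and $\eta$ is small, so $h\ge L/2$. Choose $\zeta$ so that $L>6\alpha$. ∎
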